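\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\Real}{{\mathbb R}}
\newcommand{\rE}{{\mathbf E}}
\newcommand{\bbeta}{{\bar\beta}}
\newcommand{\hbeta}{{\hat\beta}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cC}{{\cal C}}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\Tr}{{\mathrm{Tr}}}
\newcommand{\vect}{{\mathrm{vec}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[2]{\|#1\|_{L_{#2}}}

\begin{document}

\title{Dual Certificates for Most Low-Rank Matrices:\\
Deterministic Designs and Arbitrary Sampling Patterns}
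\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near-optimal guarantees for low-rank recovery usually rest on a dual certificate that is built from
the randomness of the measurements. We build one from the randomness of the signal. The design is
fixed, the singular vectors of the $d_1\times d_2$ target are uniformly random, and its $r$ singular
values are arbitrary. There are two results. First, a spectral gap condition on the design, which can
be checked in polynomial time, implies exact recovery by the nuclear norm and a sharp oracle
inequality. Explicit designs meet it with $r(d_1+d_2)$ measurements, up to logarithmic factors.
Second, for matrix completion we remove all conditions on the design. For {\em every} set of observed
entries there is an efficiently computable structured Lasso whose squared error on these entries obeys
an oracle inequality with leading coefficient one and remainder $\sigma^2r(d_1+d_2)$, again up to
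logarithmic factors. As a consequence, under any sampling distribution, a nearly optimal number of
noiseless samples suffices to predict almost all future entries exactly, in polynomial time.
\end{abstract}

\section{Introduction}

We consider the estimation of a low-rank matrix $\bbeta\in\Real^{d_1\times d_2}$ from linear
measurements. Given matrices $x_1,\ldots,x_n$, write $X\beta=(\ip{x_i}{\beta})_{i\le n}$. We observe
\[
y=f+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
where $f$ is equal or close to $X\bbeta$. The standard convex estimator is
\begin{equation}\label{eq:hbeta}
\hbeta\in\arg\min_\beta\left[\|y-X\beta\|_2^2+\lambda\|\beta\|_*\right],
\end{equation}
with $\|\cdot\|_*$ the nuclear norm. Without noise one minimizes $\|\beta\|_*$ subject to
$X\beta=X\bbeta$. Put $d=d_1+d_2$. A matrix of rank $r$ has about $rd$ parameters, so one hopes for
exact recovery from about $rd$ measurements, and for a prediction error of about $\sigma^2rd$ however
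large the signal is.

The main example is matrix completion, where the $x_i$ read off the entries in a set $\Omega$.
Both goals can be reached when $\Omega$ is uniformly random. In applications, however, $\Omega$ is
given to the statistician. It may have clusters, bottlenecks and very unequal degrees. One would like
to know what can be done efficiently with the design that is actually at hand.

We answer this question for most matrices, in the following sense. Call a random matrix $\bbeta$
{\em generic of rank at most $r$} if its rank is at most $r$ and $O_1\bbeta O_2^\top$ has the same law
as $\bbeta$ for all orthogonal $O_1,O_2$. This covers products of independent Gaussian factors, as well
as the random orthogonal model of \cite{CandesR09} with any singular values. Throughout, $\bbeta$ is
independent of the design and the noise.

Theorem~\ref{thm:main} shows that a generic matrix has a dual certificate under any design with a
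spectral gap, up to a rank that is nearly linear in an effective degree of the design. The gap may be as
small as an inverse power of $\ln d$. This leads to Theorem~\ref{thm:pattern}, which gives prediction
error $\sigma^2rd\,(\ln d)^{O(1)}$ in polynomial time for every $\Omega$, with no assumption on $\Omega$
and no knowledge of $r$.

\section{Related Work}

Zhang and Zhang \cite{ZZ12} showed that a dual certificate yields exact recovery and an oracle
inequality with leading coefficient one, for general convex regularizers and without restricted strong
convexity. Their theory extends the deterministic part of the analysis of Cand\`es and Plan
\cite{CandesPlan09}. The other part of \cite{CandesPlan09}, which builds on \cite{Tropp08}, shows that
under a checkable condition on a {\em fixed} design, {\em most} sparse vectors have a certificate. This
part has no matrix counterpart in \cite{ZZ12}, where the certificate for matrix completion is taken from
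the theory of uniform sampling. We supply that counterpart. For sparse vectors, arbitrary designs and
random supports, a polynomial time method with the slow rate was given recently in \cite{CMS25}.

Under random sampling the theory is essentially complete. See \cite{CandesR09,Gross11,Recht11} and the
optimal sample sizes in \cite{Hariri26,Yan26} for exact recovery, and \cite{KLT11,CCFMY20} for the noisy
case. Semi-random models \cite{ChengGe18,KLLST24} allow extra observations, but still require $\Omega$
to contain a uniform sample.

For fixed patterns, the closest result is that of Bhojanapalli and Jain \cite{BJ14}. They prove exact
recovery from a regular graph with a near-optimal spectral gap and degree at least of order $r^2$; see also
\cite{BV20}. Their guarantee is uniform over a class of strongly incoherent matrices, while ours holds
for most matrices. In exchange we obtain linear dependence on $r$, allow small gaps and general linear
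measurements, and finally allow every pattern. The bounds of \cite{HSS14,LS13,FNPPW21} for fixed
patterns grow with the size of the signal and do not give exact recovery. The same is true of the
distribution-free bounds of \cite{SS05,HKKMS23}. The algebraic theory of \cite{SC10,KTT15} describes
which patterns determine a generic matrix, but gives no efficient recovery method in general. We know of
no earlier polynomial time estimator with a near-parametric rate for all patterns and general rank.

Our construction follows the outline of Gross's golfing scheme \cite{Gross11}, which corrects the
current error with a fresh batch of measurements. Here there are no fresh measurements. The new idea
is to split off a small independent part of the Gaussian signal, use it for the correction, and average
it out again. The other tools are known. They are the matrix concentration inequality of \cite{BBvH23},
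its iteration for matrix chaos \cite{HP93,BLNvH25}, the inversion of a noise operator on polynomials by
Chebyshev's extremal inequality \cite{EI20}, Pyber's nested matchings \cite{Pyber85}, and expander
decomposition \cite{KVV04}.

We have not optimized the powers of $\ln d$. With noise we bound the prediction error, and not the error
in unobserved directions. We also do not know whether the gap condition can be removed for general
linear measurements, as it is here for entries.

\section{Dual Certificate for Generic Matrices}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the Euclidean or Frobenius norm. For a
random scalar, matrix or operator, $\Lp Zq=(\rE\|Z\|^q)^{1/q}$. Let $H=X^*X$ and $d_0=\min(d_1,d_2)$.
Fix $N\ge\max(d,3)$ and put
\[
\ell=\ln N,\qquad m=\lceil20\ell\rceil .
\]
By Markov's inequality, $\|Z\|\le e\Lp Zm$ with probability at least $1-N^{-20}$. The letters $c,C$
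denote positive absolute constants, which may change from line to line, and $r\ge1$ is an integer.

\subsection{Certificate and Oracle Inequality}

Let $\bbeta=\bar U\Sigma\bar V^\top$ be a compact singular value decomposition. The tangent space is
$\cT=\{\xi\bar V^\top+\bar U\eta^\top\}$, where $\xi,\eta$ range over matrices of the appropriate
sizes. The orthogonal projections on $\cT$ and $\cT^\perp$ are $P_\cT$ and $P_\cT^\perp$.

\begin{definition}[Dual Certificate]
A vector $z\in\Real^n$ is a dual certificate for $\bbeta$ with margin $\mu\in(0,1]$ if
$P_\cT X^*z=\bar U\bar V^\top$ and $\|P_\cT^\perp X^*z\|\le1-\mu$.
\end{definition}

The next statement specializes the recovery theory of \cite{ZZ12} to (\ref{eq:hbeta}). We include its
short proof.

\begin{proposition}\label{prop:oracle}
Let $z$ be a dual certificate with margin $\mu$ for a matrix $\bbeta$ of rank at most $r$.\\
(i) If $X$ is injective on $\cT$, then $\bbeta$ is the only minimizer of $\|\beta\|_*$ subject to
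$X\beta=X\bbeta$.\\
(ii) Let $\sigma>0$, $D\ge\max(\|\sum_ix_ix_i^\top\|,\|\sum_ix_i^\top x_i\|)$ and
$\lambda=C_1\sigma\sqrt{D\ell}/\mu$, where $C_1$ is a large absolute constant. For any $f$, with
probability at least $1-2N^{-20}$,
\[
\|X\hbeta-f\|_2^2+\frac{\lambda\mu}2\|P_\cT^\perp\hbeta\|_*
\le\|X\bbeta-f\|_2^2+\lambda^2\|z\|_2^2+C\sigma^2(rd+\ell).
\]
\end{proposition}

\begin{proof}
If $P_\cT G=\bar U\bar V^\top$ and $\|P_\cT^\perp G\|\le1-\mu'$, the form of the subdifferential of
the nuclear norm gives
\begin{equation}\label{eq:subgrad}
\|\beta\|_*-\|\bbeta\|_*\ge\ip G{\beta-\bbeta}+\mu'\|P_\cT^\perp\beta\|_*\qquad\text{for all }\beta.
\end{equation}
Taking $G=X^*z$ proves (i).

For (ii), let $\Gamma$ be the projection on $X\cT$, a space of dimension at most $rd$. Then
$X^*(I-\Gamma)\epsilon\in\cT^\perp$. By the standard facts (\ref{eq:contract}) and (\ref{eq:nck})
below, with the stated probability we have
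$2\|X^*(I-\Gamma)\epsilon\|\le C\sigma\sqrt{D\ell}\le\lambda\mu/2$ and
$\|\Gamma\epsilon\|_2^2\le C\sigma^2(rd+\ell)$. Let $h=X(\hbeta-\bbeta)$. Optimality of $\hbeta$ gives
$\lambda\|\hbeta\|_*-\lambda\|\bbeta\|_*\le2\ip{y-X\hbeta}h$. Combine this with (\ref{eq:subgrad}) for
$G=X^*z+2\lambda^{-1}X^*(I-\Gamma)\epsilon$ and $\mu'=\mu/2$:
\[
2\ip{X\hbeta-f}h+\frac{\lambda\mu}2\|P_\cT^\perp\hbeta\|_*
\le\ip{2\Gamma\epsilon-\lambda z}h\le\|h\|_2^2+\|\Gamma\epsilon-\lambda z/2\|_2^2 .
\]
The first term on the left equals $\|X\hbeta-f\|_2^2+\|h\|_2^2-\|X\bbeta-f\|_2^2$.
\end{proof}

\subsection{Existence under a Spectral Gap}

We scale the design so that observing all entries corresponds to $H=I$.

\begin{definition}[Expanding Design]\label{def:expand}
Let $\kappa\ge1$ and $\gamma\in(0,1]$. The design is $(\kappa,\gamma)$-expanding if
\begin{gather}
\|H\|\le d_0/\kappa,\qquad \Big\|\sum_ix_i\otimes x_i^\top\Big\|\le d_0/\sqrt\kappa,\label{eq:E1}\\
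\Big\|d_2^{-1}\sum_ix_ix_i^\top-I\Big\|\le\kappa^{-1/2},\qquad
\Big\|d_1^{-1}\sum_ix_i^\top x_i-I\Big\|\le\kappa^{-1/2},\label{eq:E2}\\
\Big\|\sum_ix_i\otimes x_i-\vect(I_{d_1})\vect(I_{d_2})^\top\Big\|\le(1-\gamma)\sqrt{d_1d_2}.\label{eq:E3}
\end{gather}
\end{definition}

These are five spectral norms of explicit matrices, so the condition can be checked in polynomial
time. It is preserved when all the $x_i$ are transposed.

To interpret it, take the {\em weighted entry design} with measurement matrices
$\sqrt{w_{ab}}\,e_ae_b^\top$, where $w_{ab}\ge0$. Then (\ref{eq:E1}) says that
$\max w_{ab}\le d_0/\kappa$. Condition (\ref{eq:E2}) says that the row and column sums of $w$ are $d_2$
and $d_1$ up to relative error $\kappa^{-1/2}$. Condition (\ref{eq:E3}) says that
$\|w-{\bf1}{\bf1}^\top\|\le(1-\gamma)\sqrt{d_1d_2}$. Thus $\kappa$ is an effective degree and $\gamma$ is
a spectral gap.

\begin{theorem}[Dual Certificate under a Spectral Gap]\label{thm:main}
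There is an absolute constant $C_0$ with the following property. Let $X$ be $(\kappa,\gamma)$-expanding,
let $\bbeta$ be generic of rank at most $r$, and suppose that
\begin{equation}\label{eq:kappa}
\kappa\ge C_0\,r\,\gamma^{-4}\ell^{10}.
\end{equation}
Then, with probability at least $1-N^{-15}$,\\
(a) $\|X\Delta\|_2^2\ge(\gamma/2)\|\Delta\|_2^2$ for all $\Delta\in\cT$, and\\
(b) $\bbeta$ has a dual certificate $z$ with margin $\gamma/2$ and $\|z\|_2^2\le Cr$.
\end{theorem}

The proof occupies Section~\ref{sec:construct}. Proposition~\ref{prop:oracle} with $D=2d$ gives the
following consequence.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:main}, the following hold with probability at least
$1-N^{-14}$. Nuclear norm minimization recovers $\bbeta$ from $X\bbeta$. For $\sigma>0$ and
$\lambda=2C_1\sigma\sqrt{2d\ell}/\gamma$, the estimator (\ref{eq:hbeta}) satisfies
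\[
\|X\hbeta-f\|_2^2\le\|X\bbeta-f\|_2^2+C\gamma^{-2}\sigma^2rd\,\ell .
\]
\end{corollary}

\section{Constructing the Dual Certificate}
\label{sec:construct}

In this section the conditions of Theorem~\ref{thm:main} are in force. We condition on the rank of
$\bbeta$. Rank zero is trivial, so we may assume that the rank is $r$. Put
\[
\delta=\sqrt{r/\kappa}\le C_0^{-1/2}\gamma^2\ell^{-5}.
\]
The constants $C$ below do not depend on $C_0$, which is chosen large at the end. By (\ref{eq:E2}),
$\tr H\ge d_1d_2/2$. Hence $\|H\|\ge1/2$ and $N\ge d_0\ge\kappa/2$.

Let $U\in\Real^{d_1\times r}$ and $V\in\Real^{d_2\times r}$ have independent $N(0,1/d_1)$ and
$N(0,1/d_2)$ entries, and write $W=(U,V)$. The conclusions of the theorem depend only on $\cT$ and
$\bar U\bar V^\top$. We may therefore take $\bar U=U(U^\top U)^{-1/2}$ and
$\bar V=V(V^\top V)^{-1/2}$. For a matrix $\beta$ define
\[
\cF(\beta)=(\beta V,\ \beta^\top U).
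\]
Then $P_\cT\beta=0$ if and only if $\cF(\beta)=0$. Our aim is to correct the first guess $Z=UV^\top$
until $\cF(UV^\top-HZ)$ is negligible, while changing $HZ$ very little in spectral norm.

\subsection{Gaussian Estimates}

We use four facts about independent standard Gaussian vectors $g,g'$. For a seminorm $|\cdot|$, a
linear map $A$, a bilinear map $b$ and $q\ge1$,
\begin{equation}\label{eq:contract}
\rE|Ag|^q\le\|A\|^q\,\rE|g|^q,\qquad
\rE|b(g,g)-\rE b(g,g)|^q\le2^q\,\rE|b(g,g')|^q .
\end{equation}
Both follow from Jensen's inequality. For the first, $\|A\|g$ has the law of $Ag$ plus an independent
centered Gaussian vector. For the second, $b(g,g)-b(g',g')=b(g_+,g_-)+b(g_-,g_+)$ with
$g_\pm=(g\pm g')/\sqrt2$.

Next let $Z=\sum_ig_iB_i$, where the $B_i$ are fixed matrices with at most $N^8$ rows and columns. Put
$\sigma_1=\|\sum B_iB_i^\top\|^{1/2}$, $\sigma_2=\|\sum B_i^\top B_i\|^{1/2}$ and
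$v=\|\sum\vect(B_i)\vect(B_i)^\top\|^{1/2}$. For $q\ge\ell$,
\begin{align}
\Lp Zq&\le C\sqrt q\,(\sigma_1+\sigma_2),\label{eq:nck}\\
\Lp{(\|Z\|-\sigma_1-\sigma_2)_+}q&\le Cq^{3/4}\sqrt{v(\sigma_1+\sigma_2)}.\label{eq:free}
\end{align}
The first is the noncommutative Khintchine inequality, see \cite{Tropp12}. The second is obtained by
integrating the tail bound in \cite[Corollary 2.2]{BBvH23}. There the norm of the free model is at most
$\sigma_1+\sigma_2$ \cite[Lemma 2.5]{BBvH23}, and the parameter $\sigma_*$ is at most
$\min(v,\sigma_1+\sigma_2)$.

For an array $T$ with four indices, $\|T\|_{13|24}$ denotes the spectral norm of the matrix with row
index $(i_1,i_3)$ and column index $(i_2,i_4)$. Up to transposition there are seven such
{\em flattenings}, one for each split of the indices into two nonempty groups.

\begin{proposition}\label{prop:chaos}
Let $Z_{i_1i_2}=\sum_{i_3,i_4}T_{i_1i_2i_3i_4}g_{i_3}g'_{i_4}$, where each index takes at most $N^2$
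values, and let $q\ge\ell$.\\
(i) If the four flattenings that separate $1$ from $2$ have norm at most $\varepsilon$, then
$\Lp Zq\le Cq\varepsilon$.\\
(ii) If $\|T\|_{13|24}\le\alpha\le1$ and the other six flattenings have norm at most
$\varepsilon\le q^{-2}$, then $\Lp{(\|Z\|-\alpha)_+}q\le Cq\sqrt\varepsilon$.
\end{proposition}

\begin{proof}
Given $g$, the matrix $Z$ is Gaussian. Its parameters $\sigma_1,\sigma_2,v$ are the norms of the
flattenings $1|24$, $14|2$ and $12|4$ of $\sum_{i_3}T_{i_1i_2i_3i_4}g_{i_3}$. Each of these is a
Gaussian matrix in $g$. By (\ref{eq:nck}), the $L_q$ norms of $\sigma_1,\sigma_2,v$ are at most
$C\sqrt q$ times
\[
\|T\|_{1|234}+\|T\|_{13|24},\qquad\|T\|_{14|23}+\|T\|_{134|2},\qquad\|T\|_{12|34}+\|T\|_{123|4},
\]
respectively. Applying (\ref{eq:nck}) given $g$ proves (i).

In case (ii), $\Lp{\sigma_2}q+\Lp vq\le C\sqrt q\,\varepsilon$. The Gaussian matrix whose norm is
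$\sigma_1$ has parameters $\|T\|_{1|234}$, $\|T\|_{13|24}$ and $\|T\|_{124|3}$. So (\ref{eq:free})
gives $\Lp{(\sigma_1-\alpha)_+}q\le Cq^{3/4}\sqrt\varepsilon$, and in particular
$\Lp{\sigma_1+\sigma_2}q\le C$. Now apply (\ref{eq:free}) given $g$, and then the Cauchy--Schwarz
inequality.
\end{proof}

Let $H_0=H-I$. For $\eta,\eta'\in\Real^{d_2\times r}$, define an operator on $\Real^{d_1\times r}$ by
\[
B(\eta,\eta')\xi=H(\xi\eta'^\top)\,\eta .
\]
It is bilinear in $(\eta,\eta')$. Also let $\Theta$ be the operator $\eta\mapsto H_0(U\eta^\top)V$.

\begin{proposition}\label{prop:conc}
Let $V'$ be an independent copy of $V$. For $q\ge\ell$, each of
\begin{equation}\label{eq:small}
B(V,V'),\qquad B(V,V)-I,\qquad V^\top V',\qquad V^\top V-I
\end{equation}
has $L_q$ norm at most $Cq\delta$. The same holds for $U$ and the transposed design. Moreover,
\begin{equation}\label{eq:sharp}
\Lp{(\|H_0(UV^\top)\|-1+\gamma)_+}m+\Lp{(\|\Theta\|-1+\gamma)_+}m\le C\ell\sqrt\delta .
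\end{equation}
\end{proposition}

\begin{proof}
Write $H_{ab,a'b'}=\sum_ix_i(a,b)x_i(a',b')$. For each of $H$, $I$ and $H_0$, the flattenings obey the
following bounds:
\[
\begin{array}{c|cccc}
\text{split}&ab|a'b'&ab'|a'b&a\text{ or }a'\text{ alone}&b\text{ or }b'\text{ alone}\\ \hline
\text{bound}&2d_0/\kappa&3d_0/\sqrt\kappa&3\sqrt{d_0d_2/\kappa}&3\sqrt{d_0d_1/\kappa}
\end{array}
\]
The first two follow from (\ref{eq:E1}) and $1\le2d_0/\kappa$. For the third, the squared norm for $H$
is the norm of the partial trace of $H^2$ over $b$. Since $H^2\preceq\|H\|H$, this is at most
$\|H\|\,\|\sum x_ix_i^\top\|\le2d_0d_2/\kappa$. For $I$ it equals $d_2\le2d_0d_2/\kappa$. The fourth is
symmetric. By (\ref{eq:E3}), the remaining flattening $aa'|bb'$ of $H_0$ has norm at most
$(1-\gamma)\sqrt{d_1d_2}$.

Each of the following three matrices has the form in Proposition~\ref{prop:chaos}. Its array is a
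multiple of $H$ or $H_0$, tensored with one or two $r\times r$ identity matrices. Each identity matrix
links two of the four positions.
\[
\begin{array}{c|ccc}
&\text{array}&\text{indices in positions }1,2,3,4&\text{links}\\ \hline
B(V,V')&H/d_2&a,\ a',\ b,\ b'&\{1,3\},\ \{2,4\}\\
H_0(UV^\top)&H_0/\sqrt{d_1d_2}&a,\ b,\ a',\ b'&\{3,4\}\\
\Theta&H_0/\sqrt{d_1d_2}&a,\ b',\ a',\ b&\{1,4\},\ \{2,3\}
\end{array}
\]
In a flattening, a link contributes the factor $1$ if its ends are separated, and $\sqrt r$ otherwise.
In all three rows the split $ab'|a'b$ separates every link, and a split with one index alone leaves at
most one link unseparated. Thus the four flattenings needed for part (i) in the first row have norm at
most $3\delta$. In the other two rows, $13|24$ has norm at most $1-\gamma$ and the other six have norm at
most $3\delta$. This proves (\ref{eq:sharp}) and the bound on $B(V,V')$.

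Since $\rE B(V,V)=(d_2^{-1}\sum x_ix_i^\top)\otimes I_r$, the bound on $B(V,V)-I$ follows from
(\ref{eq:contract}) and (\ref{eq:E2}). Replacing $H$ by $I$ turns $B(V,V')$ into $I\otimes V^\top V'$,
which gives the last two bounds in (\ref{eq:small}).
\end{proof}

\subsection{The Averaged Equations}

Let $\cK$ be the space of pairs $A=(A_1,A_2)$, where $A_j$ is a linear operator on
$\Real^{d_j\times r}=\Real^{d_j}\otimes\Real^r$, with norm $\|A\|=\max(\|A_1\|,\|A_2\|)$. Our convention
is $(M\otimes S)\xi=M\xi S^\top$. Define $\Phi:\cK\to\cK$ by
\[
\Phi A=\Big(\frac1{d_2}\sum_i(x_i\otimes I_r)A_2^\top(x_i\otimes I_r)^\top,\ \
\frac1{d_1}\sum_i(x_i\otimes I_r)^\top A_1^\top(x_i\otimes I_r)\Big).
\]
For fixed $A$ we have $\rE[(A_2V)_{b'j'}V_{bj}]=(A_2)_{b'j',bj}/d_2$, and therefore
\begin{equation}\label{eq:mean}
\rE\,B(V,A_2V)=(\Phi A)_1 .
\end{equation}
So a correction $(A_1U)V^\top+U(A_2V)^\top$ to $Z$ changes $\cF(HZ)$ by roughly $(K_1U,K_2V)$, where
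$K=(I+\Phi)A$. We need to invert $I+\Phi$ in the norm of $\cK$. This is possible except for one
$r\times r$ block.

\begin{proposition}\label{prop:mean}
There are linear maps $K\mapsto A\in\cK$ and $K\mapsto S\in\Real^{r\times r}$ such that
\[
\|A\|+\|S\|\le C\gamma^{-1}\ell\,\|K\|,\qquad
\|(I+\Phi)A-K-(I\otimes S,0)\|\le C\gamma^{-1}\ell\,\delta\,\|K\| .
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the map $\Phi$ for the design that observes all entries, and put $\Phi_0=\Phi-\Pi$. The
range of $\Pi$ consists of the pairs $(I\otimes S_1,I\otimes S_2)$. From (\ref{eq:E2}) and the inequality
$\|\sum M_iAM_i^\top\|\le\|A\|\,\|\sum M_iM_i^\top\|$ we get
\[
\|\Phi\|\le1+\delta,\qquad\|\Pi\|\le1,\qquad\|\Phi_0\Pi\|\le\delta .
\]
By (\ref{eq:E3}), $\Phi_0$ contracts the norm $\max_j\|A_j\|_2/\sqrt{d_j}$ by the factor $1-\gamma$.
Comparing the two norms, $\|\Phi_0^t\|\le N(1-\gamma)^t\le1/2$ for
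$t=\lceil\gamma^{-1}\ln(2N)\rceil$. We may assume $t\delta\le1/4$, so that $\|\Phi^j\|\le2$ for
$j\le t$. The identity
\[
\Phi_0^j=\Phi^j-\sum_{i=0}^{j-1}\Phi_0^i\,\Pi\,\Phi^{j-1-i}
\]
gives $\|\Phi_0^j\|\le4+2\delta\sum_{i=1}^{j-1}\|\Phi_0^{i-1}\|$ for $j\le t$. By induction
$\|\Phi_0^j\|\le8$ for $j\le t$. The Neumann series then gives $\|(I+\Phi_0)^{-1}\|\le16t$.

Put $A'=(I+\Phi_0)^{-1}K$ and write $\Pi A'=(I\otimes S_1,I\otimes S_2)$. Take
$A=A'-(0,I\otimes S_2)$ and $S=S_1-S_2^\top$. Then
\[
(I+\Phi)A-K-(I\otimes S,0)=\Big(\big(I-d_2^{-1}\textstyle\sum_ix_ix_i^\top\big)\otimes S_2^\top,\ 0\Big),
\]
and the claim follows from (\ref{eq:E2}).
\end{proof}

\subsection{Golfing on the Signal}

The error to be corrected depends on $W$, so $A$ must depend on $W$, and (\ref{eq:mean}) cannot be used
directly. To restore independence, put
\[
j_0=3m,\qquad L=2j_0+2,\qquad Q=(j_0+1)m,\qquad \rho=1/\cosh(1/L),\qquad s=\tanh(1/L).
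\]
Then $\rho^2+s^2=1$, $s^{-1}\le C\ell$, $Q\le C\ell^2$ and $2^{-j_0}\le N^{-41}$. We realize the signal as
\[
W=\rho\tilde W+sW',
\]
where $\tilde W=(\tilde U,\tilde V)$ and $W'=(U',V')$ are independent and have the law of $W$. For
polynomial maps $K$ and $A$ with values in $\cK$, define the following functions of $W$:
\begin{align*}
\cD(K)&=s^{-1}\,\rE\big[\big(K_1(\tilde W)U',\ K_2(\tilde W)V'\big)\,\big|\,W\big],\\
\cZ(A)&=s^{-2}\,\rE\big[(A_1(\tilde W)U')V'^\top+U'(A_2(\tilde W)V')^\top\,\big|\,W\big].
\end{align*}
All errors will be kept in the form $\cD(K)$, and all corrections will have the form $\cZ(A)$.
Jensen's inequality and (\ref{eq:contract}), applied given $\tilde W$, show that for every seminorm on
matrices
\begin{equation}\label{eq:cost}
\Lp{\,|\cZ(A)|\,}m\le2s^{-2}\,\Lp Am\,\Lp{\,|UV^\top|\,}m .
\end{equation}

The next proposition allows the same splitting to be used in every round.

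\begin{proposition}\label{prop:invert}
Let $q\ge1$, and consider polynomials of degree at most $L$ with values in a finite dimensional normed
space.\\
(i) The map $G(W)\mapsto\rE[G(\tilde W)|W]$ is a bijection that preserves degrees, and its inverse has
norm at most $2$ in $L_q$. The same holds with $U$ or $V$ in place of $W$.\\
(ii) Let $M$ be such a polynomial in $(\tilde U,\tilde V,V')$, with values in the operators on
$\Real^{d_1\times r}$. There is a polynomial $K_1$ of no larger degree such that
$\Lp{K_1}q\le2\Lp Mq$ and $\rE[MU'|W]=\rE[K_1(\tilde W)U'|W]$.
\end{proposition}

\begin{proof}
Write $G=\sum_{j\le L}G_j$ for the Hermite expansion, and $T_uG=\sum_ju^jG_j$. By Mehler's formula,
$T_u$ is a conditional expectation for $|u|\le1$, and hence a contraction of $L_q$. The map in (i) is
$T_\rho$, with inverse $T_{1/\rho}$. A real polynomial of degree at most $L$ that is bounded by $1$ on
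$[-1,1]$ is bounded at $1/\rho=\cosh(1/L)$ by the value of the Chebyshev polynomial, which is
$\cosh1<2$. Apply this to $u\mapsto\psi(T_uG)$ for all linear functionals $\psi$ of norm one on $L_q$.
This proves (i).

For (ii), $\bar M(\tilde U,V)=\rE[M|\tilde U,U',V]$ is a polynomial of no larger degree and no larger
$L_q$ norm. Let $K_1$ be the result of applying $T_{1/\rho}$ to $\bar M$ in its second argument. Then
$\rE[K_1(\tilde W)|\tilde U,U',V]=\bar M(\tilde U,V)$. Multiply by $U'$ and condition on $W$, which is a
function of $(\tilde U,U',V)$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $A$ have degree at most $L-2$, and let $1/q'=1/q+1/Q\le1$. There is a polynomial $E$ of degree at
most $\deg A+2$ such that
\[
\cF(H\cZ(A))=\cD\big((I+\Phi)A+E\big),\qquad \Lp E{q'}\le C\ell^3\delta\,\Lp Aq .
\]
\end{proposition}

\begin{proof}
By symmetry it suffices to treat the first component. Write $A_j$ for $A_j(\tilde W)$. Moving $V$
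inside the conditional expectation gives
\[
H(\cZ(A))V=s^{-2}\,\rE\big[\big(B(V,V')A_1+B(V,A_2V')\big)U'\,\big|\,W\big].
\]
Substitute $V=sV'+\rho\tilde V$ in the first argument of $B$. The right side becomes
$s^{-1}\rE[(A_1+(\Phi A)_1+M)U'|W]$, where
\[
M=\Big[B(V',V')-I+\frac\rho sB(\tilde V,V')\Big]A_1+\frac\rho sB(\tilde V,A_2V')
+\big[B(V',A_2V')-(\Phi A)_1\big].
\]
Condition on $\tilde W$, which fixes $A$. By the first inequality in (\ref{eq:contract}), the
conditional moments of $\|B(\tilde V,A_2V')\|$ are at most those of $\|A\|\,\|B(\tilde V,V')\|$. The last
bracket is centered by (\ref{eq:mean}). By both inequalities in (\ref{eq:contract}), the conditional
moments of its norm are at most those of $2\|A\|\,\|B(V'',V')\|$, where $V''$ is another independent
copy of $V$. H\"older's inequality and (\ref{eq:small}) now give
$\Lp M{q'}\le Cs^{-1}Q\delta\Lp Aq$. Since $M$ is a polynomial in $(\tilde U,\tilde V,V')$ of degree at
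most $\deg A+2$, Proposition~\ref{prop:invert}(ii) provides $E_1$.
\end{proof}

We now iterate. The block left over by Proposition~\ref{prop:mean} is never corrected. It turns out to
be negligible at the end, because the two components of $\cF$ satisfy a linear relation.

\begin{proposition}\label{prop:approx}
There is a random matrix $Z=Z(W)$ such that
\[
\Lp{(\|HZ-UV^\top\|-1+\gamma)_+}m\le\frac\gamma{20},\qquad
\Lp{\,\|XZ\|_2}m\le C\sqrt r,\qquad
\Lp{\,\|\cF(UV^\top-HZ)\|_2}2\le CN^{-39}.
\]
\end{proposition}

\begin{proof}
Let $q_j=Q/(j+1)$, so that $q_j\ge m$ for $j\le j_0$. We construct matrices $Z^{(j)}$ and polynomials
$K^{(j)},S^{(j)}$ of degree at most $2j+2$ such that
\begin{equation}\label{eq:induct}
\cF(UV^\top-HZ^{(j)})=\cD\big(K^{(j)}+(I\otimes S^{(j)},0)\big),\qquad
\Lp{K^{(j)}}{q_j}\le2^{-j}\Lp{K^{(0)}}Q .
\end{equation}

Start with $Z^{(0)}=UV^\top$ and $S^{(0)}=0$. The first component on the left of (\ref{eq:induct}) is
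$MU=s^{-1}\rE[MU'|W]$, where $M=I\otimes V^\top V-B(V,V)$. The second component is symmetric. By
(\ref{eq:small}) and Proposition~\ref{prop:invert}(ii), we obtain $K^{(0)}$ with
$\Lp{K^{(0)}}Q\le C\ell^2\delta$.

Given step $j<j_0$, apply Proposition~\ref{prop:mean} pointwise to $K^{(j)}$. This gives polynomials
$A$ and $S$ of no larger degree. Let $E$ be as in Proposition~\ref{prop:step} with $q=q_j$, and put
\begin{gather*}
Z^{(j+1)}=Z^{(j)}+\cZ(A),\qquad S^{(j+1)}=S^{(j)}-S,\\
K^{(j+1)}=K^{(j)}+(I\otimes S,0)-(I+\Phi)A-E .
\end{gather*}
The identity in (\ref{eq:induct}) is preserved, and
$\Lp{K^{(j+1)}}{q_{j+1}}\le C\gamma^{-1}\ell^4\delta\,\Lp{K^{(j)}}{q_j}$. The factor is at most $1/2$ for
large $C_0$, which completes the induction.

Let $Z,K,S$ denote the values at $j=j_0$. Summing (\ref{eq:cost}) over the rounds gives, for every
seminorm,
\[
\Lp{\,|Z-UV^\top|\,}m\le C\gamma^{-1}\ell^5\delta\,\Lp{\,|UV^\top|\,}m
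\le CC_0^{-1/2}\gamma\,\Lp{\,|UV^\top|\,}m .
\]
For $|\beta|=\|H\beta\|$ the last norm is at most $C$, by Proposition~\ref{prop:conc}. For
$|\beta|=\|X\beta\|_2$ it is at most $C\sqrt r$, because $\|X(UV^\top)\|_2^2=\ip U{B(V,V)U}$. Together
with (\ref{eq:sharp}), this proves the first two claims.

We have $\Lp Km\le N^{-41}$ and $\Lp Sm\le C\gamma^{-1}\ell^3\delta\le1$. Every pair
$(E_1,E_2)=\cF(\beta)$ satisfies $U^\top E_1=E_2^\top V$. Applied to (\ref{eq:induct}), this gives
\[
\rE\big[(I+G)S(\tilde W)^\top\,\big|\,W\big]=\cD(K)_2^\top V-U^\top\cD(K)_1,
\]
where $G=s^{-1}U^\top U'-I=(U'^\top U'-I)+(\rho/s)\tilde U^\top U'$. The right side has $L_2$ norm at most
$Cs^{-1}\sqrt r\,\Lp K4\le CN^{-40}$. By (\ref{eq:small}), $\Lp GQ\le C\ell^3\delta\le1/8$. Hence
$\rE[\|G\|^4;\|G\|>1/4]\le2^{-Q}$, and
\[
\Lp{GS(\tilde W)^\top}2\le\tfrac14\Lp S2+2^{-Q/4}\Lp S4\le\tfrac14\Lp S2+N^{-41}.
\]
Proposition~\ref{prop:invert}(i) now gives $\Lp S2\le CN^{-40}+\frac12\Lp S2$, so that
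$\Lp S2\le CN^{-40}$. By (\ref{eq:induct}), the quantity in the third claim is at most
$Cs^{-1}\sqrt r\,(\Lp K2+\Lp S2)\le CN^{-39}$.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:main}}.
(a) By Proposition~\ref{prop:conc}, the following holds with probability at least $1-5N^{-20}$. The
norms of $B(V,V)-I$ and $V^\top V-I$, and of their analogues for $U$, are at most $0.1\gamma$, and
$\|\Theta\|\le1-0.9\gamma$. Any $\Delta\in\cT$ can be written as $\xi V^\top+U\eta^\top$ with
$V^\top\eta=0$. The two summands are then orthogonal, so
$\ip{\xi V^\top}{H(U\eta^\top)}=\ip\xi{\Theta\eta}$. It follows that
\[
\|X\Delta\|_2^2\ge(1-0.1\gamma)(\|\xi\|_2^2+\|\eta\|_2^2)-2(1-0.9\gamma)\|\xi\|_2\|\eta\|_2
\ge0.8\gamma(\|\xi\|_2^2+\|\eta\|_2^2)\ge\frac\gamma2\|\Delta\|_2^2 .
\]

(b) We first average out the radial parts of $U$ and $V$. The matrices $(U^\top U)^{1/2}$ and
$(V^\top V)^{1/2}$ are independent of each other and of $(\bar U,\bar V)$. Their means are multiples of
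the identity. Thus $\rE[UV^\top|\bar U,\bar V]=\theta\,\bar U\bar V^\top$ for a number $\theta$, and
$|\theta-1|\le C\ell\delta\le0.1\gamma$ by (\ref{eq:small}). Put
$\bar Z=\theta^{-1}\rE[Z|\bar U,\bar V]$, with $Z$ from Proposition~\ref{prop:approx}.

For any $\beta$,
\[
\|P_\cT\beta\|_2\le\|\beta V\|_2\,\|(V^\top V)^{-1/2}\|+\|\beta^\top U\|_2\,\|(U^\top U)^{-1/2}\| .
\]
Also $\rE\,\tr(V^\top V)^{-1}=rd_2/(d_2-r-1)\le2r$, and likewise for $U$. Hence
$\rE\|P_\cT(HZ-UV^\top)\|_2\le CN^{-38}$. The space $\cT$ is a function of $(\bar U,\bar V)$. So Jensen's
and Markov's inequalities give, with probability at least $1-3N^{-20}$,
\[
\|H\bar Z-\bar U\bar V^\top\|\le1-0.7\gamma,\qquad\|X\bar Z\|_2\le C\sqrt r,\qquad
\|P_\cT H\bar Z-\bar U\bar V^\top\|_2\le CN^{-18}.
\]
By (a) there is $\Delta\in\cT$ with $P_\cT H(\bar Z+\Delta)=\bar U\bar V^\top$ and
$\|\Delta\|_2\le C\gamma^{-1}N^{-18}$. Recall that $\|H\|\le N$ and $N\ge C_0\gamma^{-4}/2$. Thus
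$\|H\Delta\|\le0.2\gamma$ and $\|X\Delta\|_2\le1$. Since $P_\cT^\perp$ annihilates $\bar U\bar V^\top$ and
does not increase the spectral norm, $z=X(\bar Z+\Delta)$ is the required certificate.
\end{proof}

\section{Structured Lasso for an Arbitrary Sampling Pattern}

Let $\Omega\subset\{1,\ldots,d_1\}\times\{1,\ldots,d_2\}$ be arbitrary, and suppose that
$y_{ab}=f_{ab}+\epsilon_{ab}$ is observed for $(a,b)\in\Omega$. We regard $\Omega$ as a bipartite graph.
From now on $N=d\ge3$.

The unobserved entries need not be identifiable, but the prediction error on $\Omega$ is always
meaningful. We use a regularizer that is adapted to $\Omega$. It is built from disjoint sets
$F_\alpha\subset\Omega$, called {\em pieces}, each contained in a rectangle $I_\alpha\times J_\alpha$.
The rectangles may overlap. The estimator is the structured Lasso
\begin{equation}\label{eq:hf}
\hat f=\arg\min_{u\in\Real^\Omega}\Big[\|y-u\|_2^2+\sum_\alpha\lambda_\alpha
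\min\big\{\|\beta\|_*:\ \beta\in\Real^{I_\alpha\times J_\alpha},\ \beta=u\text{ on }F_\alpha\big\}\Big].
\end{equation}
It amounts to solving (\ref{eq:hbeta}) on each piece and keeping $y$ on the remaining entries.

\begin{theorem}[Oracle Inequality for Every Sampling Pattern]\label{thm:pattern}
From $\Omega$ alone one can compute, in expected polynomial time, pieces, rectangles and numbers
$\lambda_\alpha/\sigma$ with the following property. For every $r$ and every generic $\bbeta$ of rank at
most $r$, independent of this computation, the next two statements hold with probability at least
$1-d^{-10}$.\\
(i) For $\sigma>0$ and any $f$, the estimator (\ref{eq:hf}) satisfies
\[
\sum_{(a,b)\in\Omega}(\hat f_{ab}-f_{ab})^2\le\sum_{(a,b)\in\Omega}(\bbeta_{ab}-f_{ab})^2
+C\sigma^2rd\,\ell^{25}.
\]
(ii) There is a subfamily of the pieces, computable from $r$, that covers all but $Crd\ell^{20}$ entries
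of $\Omega$. For each of its members, nuclear norm minimization recovers $\bbeta$ on all of
$I_\alpha\times J_\alpha$ from its entries on $F_\alpha$. Moreover,
$\sum_\alpha(|I_\alpha|+|J_\alpha|)\le Cd\ell^2$.
\end{theorem}

The remainder in (i) depends neither on $\Omega$ nor on the singular values of $\bbeta$. Up to the
logarithms it is $\sigma^2$ times the number of parameters, which cannot be improved even when all
entries are observed. The proof rests on finding an expanding design inside any graph.

\begin{proposition}\label{prop:piece}
Let $\gamma=(48\ell)^{-2}$. Let $E\subset\Omega$, and suppose that
$k=\lceil|E|/(2d\ell)\rceil\ge C_2\ell^5$ for a large absolute constant $C_2$. In expected polynomial time
one can find a rectangle $I\times J$, a nonempty set $F\subset E\cap(I\times J)$ and weights $w$ supported
on $F$ with the following properties. The degrees of $F$ are at most $k$,
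\[
|F|\ge ck(|I|+|J|),\qquad\max w_{ab}\le C(|I|+|J|)/k,
\]
and the weighted entry design on $I\times J$ is $(ck/\ell,\gamma)$-expanding.
\end{proposition}

\begin{proof}
{\em Step 1: comparable degrees.} Repeatedly delete vertices of degree less than $|E|/d$. A nonempty
graph with minimum degree at least $h=\lceil|E|/d\rceil$ remains. Let $I_0$ be its larger side and $J_0$
the other side. Suppose that $i<h$, that $|I_i|\ge|J_i|\ge1$, and that each vertex of $I_i$ has at least
$h-i$ remaining edges, all going to $J_i$. Take a maximum matching between $I_i$ and $J_i$. If it covers
$I_i$, put $I_{i+1}=I_i$ and $J_{i+1}=J_i$. Otherwise fix an uncovered vertex of $I_i$. Let $J_{i+1}$ be
the set of vertices of $J_i$ reachable from it by alternating paths. These are all matched, and we let
$I_{i+1}$ be the set of their partners. In both cases all remaining edges from $I_{i+1}$ go to
$J_{i+1}$, and the two sets are nonempty and perfectly matched. Remove this perfect matching and
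continue.

We obtain $h$ disjoint matchings with nested vertex sets. Their sizes lie in at most $2\ell$ dyadic
classes, so $k$ of them have sizes within a factor $2$. Their union has degrees at most $k$, and its
number of edges $e_0$ is at least $k/4$ times its number of vertices.

{\em Step 2: a spectral gap.} Let $\phi=1/(24\ell)$, so that $\phi^2/2=2\gamma$. The volume of a vertex
set is the sum of its current degrees. Apply the following two operations as long as possible. The first
deletes a vertex of degree less than $k/16$. The second applies to a component whose normalized adjacency
matrix has second eigenvalue above $1-2\gamma$. The algorithmic form of Cheeger's inequality then finds
a set with at most half the volume of the component, whose number of boundary edges is at most $\phi$
times its volume. We delete these edges.

The first operation removes at most $e_0/4$ edges in total. For the second, charge $\phi$ to each edge
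endpoint in the set. An endpoint is charged at most $\log_2d^2\le3\ell$ times, because the volume of its
component is halved each time. So this operation removes at most $6\ell\phi e_0=e_0/4$ edges. Hence some
component survives. Let it have $e_1$ edges, and write its degrees as $kp_a$, with $1/16\le p_a\le1$. Put
$n_0=e_1/k$, so that $n_0\ge k/256$. Its biadjacency matrix $M$ satisfies
\[
\frac{M_{ab}}{k\sqrt{p_ap_b}}=\frac{\sqrt{p_ap_b}}{n_0}+G_{ab},\qquad\|G\|\le1-2\gamma .
\]
The rows and columns of $G$ are projections of those of the left side. Their squared norms are therefore
at most $16/k$.

{\em Step 3: near regularity.} Keep each vertex $a$ of the component independently with probability
$p_a$. Let $I,J$ be the retained rows and columns, let $F$ be the set of edges of the component between
them, and put $w_{ab}=n_0M_{ab}/(kp_ap_b)\le256n_0/k$. The sizes $|I|,|J|$ and all row and column sums of
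$w$ have mean $n_0$. By Hoeffding's inequality, with probability at least $3/4$ they all equal
$n_0(1\pm\varepsilon)$, where $\varepsilon=C\sqrt{\ell/k}$.

Next, $w_{ab}-1=n_0G_{ab}/\sqrt{p_ap_b}$. If $G_a$ is row $a$ of $G$, then
$\sum_{a\in I}p_a^{-1}G_a^\top G_a$ is a sum of independent positive semidefinite matrices of norm at most
$C/k$, with mean $G^\top G$. By the matrix Chernoff inequality \cite{Tropp12}, its norm is at most
$\|G\|^2+\varepsilon$ with probability at least $7/8$. The columns of $(G_{ab}/\sqrt{p_a})_{a\in I}$ have
squared norms at most $256/k$, so the same argument applies to the sampling of the columns. Thus, with
probability at least $3/4$,
\[
\|w-{\bf1}{\bf1}^\top\|^2\le n_0^2\big((1-2\gamma)^2+2\varepsilon\big).
\]
For large $C_2$ we have $\varepsilon\le\gamma/10$, and (\ref{eq:E3}) follows. Conditions (\ref{eq:E1}) and
(\ref{eq:E2}) hold with $\kappa=ck/\ell$. Finally, $|F|\ge\sum w_{ab}/\max w_{ab}\ge ckn_0$. All these
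properties can be checked, so we repeat Step 3 until they hold.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:pattern}}.
Start with $E_1=\Omega$. As long as Proposition~\ref{prop:piece} applies to $E_\alpha$, let it produce
$k_\alpha,I_\alpha,J_\alpha,F_\alpha$, and put $E_{\alpha+1}=E_\alpha\setminus F_\alpha$. Set
$\lambda_\alpha=2C_1\sigma\sqrt{k_\alpha\ell}/\gamma$, so that
$\lambda_\alpha^2\le C\sigma^2k_\alpha\ell^5$. There are at most $d^2$ pieces. With
$n_\alpha=|I_\alpha|+|J_\alpha|$,
\[
\sum_\alpha n_\alpha\le C\sum_\alpha\frac{|F_\alpha|}{k_\alpha}
\le Cd\ell\sum_\alpha\frac{|E_\alpha|-|E_{\alpha+1}|}{|E_\alpha|}\le Cd\ell^2 .
\]
Call a piece {\em dense} if $k_\alpha\ge C_3r\ell^{19}$, where the absolute constant $C_3$ is so large
that (\ref{eq:kappa}) holds with $\kappa=ck_\alpha/\ell$. The $k_\alpha$ are nonincreasing and
$|E_\alpha|\le2d\ell k_\alpha$. Hence the set $\Omega'$ of observed entries outside the dense pieces has
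at most $Crd\ell^{20}$ elements.

A submatrix of a generic matrix is generic. So Theorem~\ref{thm:main}, with $N=d$, applies to the
weighted design of each dense piece. If $z$ is its certificate, then $(\sqrt{w_{ab}}\,z_{ab})$ is a
certificate with the same margin for the unweighted design on $F_\alpha$. Its squared norm is at most
$Crn_\alpha/k_\alpha$. Proposition~\ref{prop:oracle}(i) proves (ii).

For (i), apply Proposition~\ref{prop:oracle}(ii) with $D=k_\alpha$ to each dense piece. The remainders
add up to at most $C\sigma^2r\ell^5\sum_\alpha n_\alpha\le C\sigma^2rd\ell^7$. On any other piece, the
optimality condition says that $2(y-\hat f)$, viewed as a matrix supported on $F_\alpha$, has spectral norm
at most $\lambda_\alpha$. The sum of $(y_{ab}-\hat f_{ab})^2$ over this piece is thus at most
$\lambda_\alpha^2n_\alpha\le C\sigma^2\ell^5|F_\alpha|$. Outside the pieces, $\hat f=y$. Therefore, with
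probability at least $1-d^{-20}$,
\[
\sum_{\Omega'}(\hat f_{ab}-f_{ab})^2\le C\sigma^2\ell^5|\Omega'|+2\sum_{\Omega'}\epsilon_{ab}^2
\le C\sigma^2rd\,\ell^{25}.
\]
A union bound over the pieces completes the proof.
\end{proof}

\section{Examples}

\subsection{Matrix completion on a fixed graph}

Let $\Omega$ have $k_1$ entries in each row and $k_2$ in each column. Suppose that the second singular
value of its biadjacency matrix is at most $(1-\gamma)\sqrt{k_1k_2}$. With the constant weight $d_2/k_1$
the design is $(\min(k_1,k_2),\gamma)$-expanding. By Corollary~\ref{cor:main}, ordinary nuclear norm
minimization recovers a generic matrix of rank $r$, with high probability, as soon as
\[
\min(k_1,k_2)\ge C_0\,r\,\gamma^{-4}\ell^{10}.
\]
No method can succeed when $\min(k_1,k_2)<r$. Some gap is also necessary, since a disconnected pattern
does not determine the matrix.

\subsection{Sampling from an arbitrary distribution}

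Let $\pi$ be any distribution on the entries, unknown to the algorithm. Suppose that $n$ locations are
drawn independently from $\pi$ and that $\bbeta$ is observed there without noise. As in \cite{HKKMS23},
the algorithm may decline to predict some entries.

\begin{corollary}
Let $\bbeta$ be generic of rank at most $r$. Given $r$ and the sample, one can compute in expected
polynomial time a set of entries $\cC$ and values on $\cC$ with the following property. With probability at
least $1-2d^{-10}$, these values agree exactly with $\bbeta$, and
\[
\pi(\cC)\ge1-Crd\,\ell^{21}/n .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pattern}(ii) to the set $\Omega$ of sampled locations. Let $\cC$ consist of the
recovered rectangles and the remaining entries of $\Omega$. Then $\cC$ is a union of rectangles whose side
lengths add up to at most $\Lambda=Crd\ell^{20}$. Listing the vertices of the rectangles, with separators,
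shows that there are at most $(d+2)^{2\Lambda}$ such unions. A fixed set of $\pi$-measure less than $1-t$
contains the whole sample with probability at most $e^{-nt}$. Since $\cC$ contains the sample, a union
bound gives the claim.
\end{proof}

\subsection{Explicit Pauli measurements}

Theorem~\ref{thm:main} is not limited to entries. Let $d_1=d_2=p\ge16$ be a power of two. Index the
coordinates by the field ${\mathbb F}$ with $p$ elements, and let $\Tr$ be its trace to ${\mathbb F}_2$.
The real Pauli matrices are defined by $O_{a,b}\,e_u=(-1)^{\Tr(bu)}e_{u+a}$. They are orthogonal matrices
and form an orthogonal basis of $\Real^{p\times p}$. Fix any $E\subset{\mathbb F}$ of size
$\kappa\le p/4$, and take the $n=\kappa p$ measurement matrices
\[
\kappa^{-1/2}\,O_{a,\,a^3+t},\qquad a\in{\mathbb F},\ t\in E .
\]
Then $\|H\|=p/\kappa$, and both norms in (\ref{eq:E2}) vanish. The operators
$p^{-1}\sum x_i\otimes x_i$ and $p^{-1}\sum x_i\otimes x_i^\top$ are diagonal in the Pauli basis. Their
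eigenvalues at $O_{a',b'}$ are the averages, over the chosen pairs $(a,b)=(a,a^3+t)$, of
\[
(-1)^{\Tr(ab'+a'b)}\qquad\text{and}\qquad(-1)^{\Tr(ab'+a'b+ab)} .
\]
Note that $\Tr(ab)=\Tr(a(1+t))$, because $\Tr(a^4)=\Tr(a)$. If $a'\ne0$, both exponents are traces of
cubic polynomials in $a$. By Weil's bound, both averages are then at most $2/\sqrt p$ in absolute value.
If $a'=0$, the first average vanishes unless $b'=0$, and the second is at most $1/\kappa$.

Hence the design is $(\kappa,1/2)$-expanding. By Corollary~\ref{cor:main}, an explicit list of
$O(rp\ln^{10}p)$ Pauli coefficients suffices to recover most matrices of rank $r\le cp/\ln^{10}p$ by
nuclear norm minimization.

\end{document}
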